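# LEARNING TO SURPASS A PROBABILISTIC TEACHER

Claude

*Autonomous unpublished manuscript*

**Abstract** - We ask how many labelled observations a procedure needs in order to err less often than the probabilistic teacher who labelled them. For two classes, this number stays bounded as the teacher approaches random guessing. It then lies between $\pi s/2-2$ and $3.3s$, where $s$ is a statistical query dimension of the family of admissible problems. For nonoverlapping classes, $s$ can be exponential in the Vapnik-Chervonenkis dimension. Examples with histograms, Walsh functions and linear discriminants are given.

Pattern recognition · Probabilistic teacher · Label noise · Sample size · Statistical query dimension · Minimax risk

## 1. INTRODUCTION

Greblicki$^{(9)}$ constructed Bayes risk consistent procedures for learning with a probabilistic teacher. He remarked that, if the teacher's error exceeds the Bayes risk, such procedures eventually do better than the teacher, as Shanmugam and Breipohl$^{(15)}$ had seen in experiments. We ask when this happens. A poor teacher conveys little information but also sets a low standard, and it is not evident which effect prevails.

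Let the teacher be right with probability $(1+\gamma)/2$. The sample size needed to reach a fixed small risk was studied by Angluin and Laird,$^{(1)}$ Simon$^{(18)}$ and Massart and Nédélec.$^{(13)}$ For nonoverlapping classes it is of order $d/\gamma^2$, where $d$ is the Vapnik-Chervonenkis (VC) dimension. For our question, their upper bounds diverge as $\gamma\to0$, and their lower bounds do not apply, since the target risk approaches $1/2$. Students that surpass their teachers have also been analysed in particular models, e.g. by Das and Sanghavi,$^{(5)}$ whose teacher is a trained classifier. The distribution-free sample size seems not to have been determined.

We show that for poor teachers it is determined, within a small numerical factor, by a parameter $s$ different from $d$. The best procedure multiplies the teacher's advantage over guessing by about $\sqrt{2n/(\pi s)}$, where $n$ is the number of observations. The parameter $s$ is a mean square version of the statistical query dimension of Blum et al.$^{(3)}$ Similar averages were used by Feldman et al.$^{(7)}$ and Brennan et al.$^{(4)}$ Such dimensions usually describe learners with restricted access to the data, for instance the locally private learners of Kasiviswanathan et al.$^{(12)}$ In our problem the observations are seen exactly and the procedure is unrestricted.

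## 2. PRELIMINARIES

Let $\omega\in\{-1,1\}$ be the class and $X\in R^p$ the observation. The distribution $\nu$ of $X$ is arbitrary and unknown. The regression $h(x)=E\{\omega\mid X=x\}$ is known only to belong to a nonempty family $H$ of Borel functions with values in $[-1,1]$. We assume that the names of the classes can be exchanged, i.e. $H=-H$. For measurability, we assume that every member of $H$ is a pointwise limit of a sequence from a countable subfamily $H_0$.

The teacher's label $\Theta$ equals $\omega$ with probability $(1+\gamma)/2$, $0<\gamma<1$, and the errors are independent of $(\omega,X)$. Thus $E\{\Theta\mid X=x\}=\gamma h(x)$. The teacher's risk $R_t$ satisfies $1-2R_t=\gamma$.

A procedure $\psi_n$ receives independent copies $(\Theta_1,X_1),\dots,(\Theta_n,X_n)$ of $(\Theta,X)$ and classifies a new observation $X$. It may randomize, and we describe it by its mean decision $g\in[-1,1]$, a Borel function of $X$ and the sample. Its *advantage* is

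$$a=1-2ER(\psi_n)=E\{g\,h(X)\},$$

where $R$ is the probability of misclassification. Like Greblicki, we compare the mean risk with $R_t$.

**Definition**

Let $A_n(\gamma)=\sup_{\psi_n}\inf_{h\in H,\,\nu}a$. The number of observations needed to surpass the teacher is

$$n^*(\gamma)=\min\{n: A_n(\gamma)>\gamma\}.$$

The definition allows a procedure to know $\gamma$, but those constructed in Sections 4 and 5 do not use it.

Write $\langle h,h'\rangle=\int hh'\,d\nu$. For a finitely supported distribution $Q$ on $H$, let $K(x,x')=E_Q\,h(x)h(x')$. Define $s\in[1,\infty]$ by

$$\frac1s=\inf_{Q,\nu}E\langle h,h'\rangle^2=\inf_{Q,\nu}\iint K^2\,d\nu\,d\nu, \tag{1}$$

where $h,h'$ are drawn independently from $Q$, and $\nu$ is finitely supported. Hence, for any $Q$, any points $x_i$, not necessarily distinct, and any weights $w_i\ge0$,

$$\sum_{i,j}w_iw_jK^2(x_i,x_j)\ge\frac1s\Big(\sum_iw_i\Big)^2. \tag{2}$$

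We shall use the standard identity

$$E|S|=\frac2\pi\int_0^\infty\frac{1-E\cos tS}{t^2}\,dt \tag{3}$$

and the Wallis integrals $W_m=\int_0^{\pi/2}\cos^mt\,dt$. These decrease in $m$ and satisfy $mW_mW_{m-1}=\pi/2$, so that for real $m\ge1$,

$$\frac{\pi}{2(m+1)}\le W_m^2\le\frac{\pi}{2m}. \tag{4}$$

## 3. OBSERVATIONS NECESSARY TO SURPASS THE TEACHER

**Theorem 1**

For all $n\ge1$ and all $\gamma$,

$$A_n(\gamma)\le\sqrt{\sinh(n\gamma^2)/s}. \tag{5}$$

Moreover,

$$\limsup_{\gamma\to0}\frac{A_n(\gamma)}{\gamma}\le\sqrt{\frac{2(n+2)}{\pi s}}. \tag{6}$$

*Proof.* Fix $Q$ and $\nu$ as in (1). Multiplying $h$ by a random sign does not change $K$, so we may take $Q$ symmetric. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent fair signs, independent of the observations, and put

$$F=E_Q\Big\{h(X)\prod_{j=1}^n\big(1+\gamma\varepsilon_jh(X_j)\big)\Big\}.$$

The product is the likelihood ratio of the labels with respect to fair signs. The $Q$-average of the advantage of any procedure is therefore $E\{gF\}$, with $g$ evaluated at the labels $\varepsilon_j$. Hence $A_n(\gamma)\le E|F|$.

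We first use the second moment method. The variable $\rho=\langle h,h'\rangle$ is symmetric and $|\rho|\le1$, so

$$EF^2=E\{\rho(1+\gamma^2\rho)^n\}=\sum_{k\text{ odd}}\binom nk\gamma^{2k}E\rho^{k+1}\le\sinh(n\gamma^2)\,E\rho^2.$$

Taking the infimum over $Q$ and $\nu$ gives (5).

Next, $F=\gamma S_n+O(\gamma^2)$, where $S_n=\sum_{j\le n}\varepsilon_jK(X,X_j)$. Condition on $X$. The summands are then independent and symmetric, with variance $\sigma^2=\int K^2(X,x)\,d\nu(x)$. Their characteristic function is real and at least $1-\sigma^2t^2/2$. Let $m$ be the even one of $n$ and $n+1$. By (3), integration by parts and (4),

$$E|S_n|\le E|S_m|\le\frac{2\sigma}\pi\int_0^\infty\frac{1-(1-t^2/2)_+^m}{t^2}\,dt=\frac{2\sqrt2\,\sigma m}{\pi}W_{2m-1}\le\frac{2\sigma m}{\sqrt{\pi(2m-1)}}\le\sigma\sqrt{\frac{2(m+1)}\pi}.$$

Since $(E\sigma)^2\le\iint K^2\,d\nu\,d\nu$, averaging over $X$ and taking the infimum gives (6). ∎

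If $s=\infty$, no sample size suffices. From now on $s<\infty$. By (5),

$$n^*(\gamma)\ge\gamma^{-2}\operatorname{arsinh}(s\gamma^2). \tag{7}$$

In particular, $n^*(\gamma)\ge0.88s$ whenever $\gamma\le s^{-1/2}$.

## 4. OBSERVATIONS SUFFICIENT TO SURPASS THE TEACHER

We first reduce the problem to a Bayesian one on $N=n+1$ fixed points $x_1,\dots,x_N$. This combines the minimax theorem with the leave-one-out argument of Haussler, Littlestone and Warmuth.$^{(11)}$

Write $h_i=h(x_i)$. Given $(h,\gamma)$, let $\Theta_1,\dots,\Theta_N$ be independent signs with means $\gamma h_i$. A *strategy* is a list of functions $g_1,\dots,g_N$ of these labels, with values in $[-1,1]$, such that $g_i$ does not depend on $\Theta_i$.

**Lemma 1**

Suppose that, for all points $x_1,\dots,x_N$ and every finitely supported prior distribution of $(h,\gamma)$ on $H\times(0,\gamma_0]$, some strategy satisfies

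$$E\Big\{\frac1{N\gamma}\sum_{i=1}^Nh_ig_i\Big\}\ge L. \tag{8}$$

Then a single procedure $\psi_n$ has $a\ge L\gamma$ for all $h\in H$, all $\nu$ and all $\gamma\le\gamma_0$.

*Proof.* Fix the points. The strategies form a finite-dimensional cube. For a prior concentrated at one pair $(h,\gamma)$, condition (8) is a linear inequality on this cube. By the minimax theorem, any finitely many of these inequalities have a common solution.

Enumerate the pairs with $h\in H_0$ and $\gamma$ rational. The solution of least Euclidean norm of the first $k$ inequalities is a Borel function of the points. The solution sets are nested, compact and convex, so these solutions converge as $k\to\infty$. The limit is Borel and, by continuity, satisfies the inequalities for all pairs.

The procedure inserts $X$ at a uniformly chosen position $i$ in the sequence $X_1,\dots,X_n$. It finds the above strategy for the resulting $N$ points and uses $g_i$. These points are independent with distribution $\nu$, and independent of $i$. Averaging over them gives $a\ge L\gamma$. ∎

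**Theorem 2**

With $t=(n+1)/s$,

$$\liminf_{\gamma\to0}\frac{A_n(\gamma)}\gamma\ge\sqrt{\frac2\pi}\Big(\sqrt t-\frac1{\sqrt t}\Big). \tag{9}$$

Consequently, for all sufficiently small $\gamma$,

$$\frac\pi2s-2\le n^*(\gamma)\le3.3\,s. \tag{10}$$

*Proof.* We begin with an inequality obtained by Haagerup's$^{(10)}$ method. If $|c_j|\le1$ and $v=\sum c_j^2$, then

$$E\Big|\sum_jc_j\varepsilon_j\Big|\ge\sqrt{\frac2\pi}\,\frac v{\sqrt{v+1}}. \tag{11}$$

To see this, discard zero coefficients and let $m_j=v/c_j^2$. Since $\sum1/m_j=1$, the inequality of means gives $\prod\cos c_ju\le\sum m_j^{-1}|\cos c_ju|^{m_j}$. Also, by $\sum_{k}(u+k\pi)^{-2}=\sin^{-2}u$ and integration by parts,

$$\int_0^\infty\frac{1-|\cos u|^m}{u^2}\,du=\int_0^{\pi/2}\frac{1-\cos^mu}{\sin^2u}\,du=mW_m.$$

By (3) and (4), the left side of (11) is thus at least

$$\frac2\pi\sum_j|c_j|W_{m_j}\ge\sqrt{\frac2\pi}\sum_j\frac{c_j^2}{\sqrt{v+c_j^2}},$$

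and (11) follows.

Now fix points and a prior as in Lemma 1. Let $K_{ij}=Eh_ih_j$ and

$$w_i=\Big(1+\sum_{j\ne i}K_{ij}^2\Big)^{-1}.$$

We argue as for the Caro-Wei bound in graph theory. By (2) and $2w_iw_j\le w_i^2+w_j^2$,

$$\frac1s\Big(\sum_iw_i\Big)^2\le\sum_iw_i^2\sum_jK_{ij}^2\le\sum_iw_i.$$

The mean of the $w_i$ is therefore at most $s/N=1/t$.

Take $g_i=\operatorname{sgn}\sum_{j\ne i}K_{ij}\Theta_j$, with $\operatorname{sgn}0=0$. Expand the likelihood ratio $\prod_{j\ne i}(1+\gamma\varepsilon_jh_j)$ in powers of $\gamma$. The constant term contributes nothing, since $g_i$ is odd. The terms of degree at least two total at most $2^n\gamma^2$ in absolute value. Hence, by (11),

$$E\{h_ig_i/\gamma\}\ge E\Big|\sum_{j\ne i}K_{ij}\varepsilon_j\Big|-2^n\gamma_0\ge\sqrt{\frac2\pi}\big(w_i^{-1/2}-w_i^{1/2}\big)-2^n\gamma_0.$$

The function $w^{-1/2}-w^{1/2}$ is convex and decreasing. Jensen's inequality and Lemma 1 now give (9) on letting $\gamma_0\to0$.

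For $n=\lfloor3.3s\rfloor$ the right side of (9) exceeds $1.01$. For each of the finitely many $n<\pi s/2-2$ the right side of (6) is less than $1$. This proves (10). ∎

Together, (6) and (9) show that the best factor by which a poor teacher's advantage can be multiplied is asymptotic to $\sqrt{2n/(\pi s)}$ as $n/s\to\infty$.

The expansion just used requires very small $\gamma$. The next theorem covers a much wider range. Its proof discloses labels one at a time and measures progress by squared covariances, an idea familiar from the correlation rounding of Barak, Raghavendra and Steurer.$^{(2)}$

**Theorem 3**

Let $L\ge1$ and $n\ge640L^2s$. Then a single procedure $\psi_n$ has $a\ge L\gamma$ for all $h\in H$, all $\nu$ and all

$$\gamma\le\gamma_0=\frac1{32Ls^{1/4}}.$$

*Proof.* Fix points and a prior as in Lemma 1, and put $b=8L$. We disclose the labels in an adaptive order specified below. Let $E_t$ denote expectation given the first $t$ disclosed labels, and consider the martingales

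$$z_i(t)=E_t\{h_i/\gamma\}.$$

Let $U_t$ be the set of indices $i$ that are undisclosed at time $t$ and satisfy $|z_i(t')|<b$ for all $t'\le t$. We stop at the first time $T$ at which $T\ge N/4$ or $|U_T|<N/2$.

Let $t<T$ and $m=|U_t|$, so that $m\ge N/2\ge16s$. For $i,j\in U_t$ put $K_{ij}=E_th_ih_j$ and $y_j=E_t\gamma h_j$. The conditional covariance of $h_i/\gamma$ and $\Theta_j$ is

$$C_{ij}=K_{ij}-z_iy_j.$$

Use Euclidean norms for vectors and the Frobenius norm for matrices, all indexed by $U_t$. Applying (2) to the posterior distribution of $h$ gives $\|K\|\ge m/\sqrt s$. Moreover,

$$\|y\|^4=\Big(E_t\,\gamma\sum_jh_jy_j\Big)^2\le\gamma_0^2\,y^TKy\le\gamma_0^2\|K\|\,\|y\|^2.$$

Therefore

$$\|zy^T\|\le b\sqrt m\,\gamma_0\|K\|^{1/2}\le b\gamma_0s^{1/4}\|K\|=\tfrac14\|K\|.$$

The diagonal of $K$ has norm at most $\sqrt m\le m/(4\sqrt s)\le\|K\|/4$. The off-diagonal part of $C$ thus has norm at least $\|K\|/2\ge m/(2\sqrt s)$. Hence some $j\in U_t$ satisfies

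$$\sum_{i\in U_t\setminus\{j\}}C_{ij}^2\ge\frac m{4s}\ge\frac N{8s}. \tag{12}$$

We disclose $\Theta_j$ for the least such $j$. Since $\Theta_j$ takes two values, for $i\in U_t$ we have

$$z_i(t+1)-z_i(t)=C_{ij}\frac{\Theta_j-y_j}{1-y_j^2}.$$

This increment has conditional variance at least $C_{ij}^2$. Its absolute value is at most $(1+b\gamma_0)/(1-\gamma_0)\le2$.

Let $\tau_i$ be the first time $t$ at which $|z_i(t)|\ge b$, or $i$ is selected for the next disclosure, or $t=T$. This is a stopping time, and the process up to $\tau_i$ does not use $\Theta_i$. Thus $g_i=\operatorname{sgn}z_i(\tau_i)$ defines a strategy. By optional stopping, the left side of (8) equals $EV/N$, where

$$V=\sum_i|z_i(\tau_i)|.$$

Let $\lambda=P\{T\ge N/4\}$. If $T<N/4$, more than $N/4$ undisclosed indices lie outside $U_T$, and each of them has $|z_i(\tau_i)|\ge b$. So

$$EV\ge(1-\lambda)bN/4.$$

On the other hand, $|z_i(\tau_i)|\le b+2$ for $i\in U_0$. At a time $t<T$, the indices with $\tau_i>t$ are exactly those in the sum (12). By orthogonality of martingale increments,

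$$(b+2)EV\ge\sum_{i\in U_0}Ez_i^2(\tau_i)\ge\frac N{8s}ET\ge\frac{\lambda N^2}{32s}.$$

Since $N\ge8b(b+2)s$, this gives $EV\ge\lambda bN/4$. The two bounds yield $EV\ge bN/8=LN$, and Lemma 1 completes the proof. ∎

Both conditions of Theorem 3 are optimal up to constants. By (5), its conclusion requires $n\ge L^2s$. If $H$ consists of two constants $\pm\sigma$, then $s=\sigma^{-4}$ and even the Bayes rule has advantage only $\sigma$, so the conclusion requires $\gamma\le1/(Ls^{1/4})$.

## 5. NONOVERLAPPING CLASSES

In this section every $h\in H$ takes only the values $\pm1$, so the Bayes risk is zero. Let $d$ be the VC dimension of $H$.

The usual statistical query dimension is the largest $q$ such that, for some $\nu$, there are $q$ members of $H$ with pairwise correlations at most $1/q$ in absolute value. It satisfies

$$q/2\le s\le q(q+1)^2.$$

For the first inequality, take $Q$ uniform on these $q$ members. For the second, join two members when their absolute correlation exceeds $1/(q+1)$. This graph has no independent set of size $q+1$. By the Motzkin-Straus$^{(14)}$ theorem, two independent draws from any $Q$ are then equal or adjacent with probability at least $1/q$.

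Sherstov$^{(17)}$ showed that $q$ is at most exponential in $d$. For $s$ there is a short explicit bound.

**Theorem 4**

$$d\le s\le(2^d-1)^2.$$

*Proof.* Take $\nu$ uniform on a shattered set of size $d$, and $Q$ uniform on its labellings. Then $E\langle h,h'\rangle^2=1/d$.

Conversely, let $Q$ be symmetric and $\rho=\langle h,h'\rangle$. On any $d+1$ points, $H$ misses a pair of opposite sign patterns. So $h$ and $h'$ agree on $d+1$ independent observations with probability at least $1/(2^{d+1}-2)$. Since the odd moments of $\rho$ vanish,

$$\frac1{2^{d+1}-2}\le E\Big(\frac{1+\rho}2\Big)^{d+1}\le\frac{1+(2^d-1)E\rho^2}{2^{d+1}}.$$

Hence $E\rho^2\ge(2^d-1)^{-2}$. ∎

One procedure and one sample size now serve for all teachers whose risk lies in $[1/4,1/2)$.

**Theorem 5**

There is an absolute constant $C$ such that, if $n\ge C(s+d\sqrt s)$, a single procedure $\psi_n$ has $a\ge3\gamma/2$ for all $h\in H$, all $\nu$ and all $\gamma\le1/2$.

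*Proof.* Split the sample into three parts. On the first, run the procedure of Theorem 3 with $L=2$ and $\gamma_0=1/(64s^{1/4})$. Call its advantage $a_1$.

The other two parts have $m$ observations each. On the second, choose $\hat h\in H_0$ maximizing $\hat c(f)=m^{-1}\sum f(X_k)\Theta_k$. The uniform deviation bound for VC classes, see Devroye and Lugosi,$^{(6)}$ states that

$$E\sup_{f\in H}\big|\hat c(f)-\gamma\langle f,h\rangle\big|\le C_0\sqrt{d/m}$$

with an absolute constant $C_0$. For $\rho=\langle\hat h,h\rangle$ it gives

$$E(1-\rho)\le2C_0\gamma^{-1}\sqrt{d/m}. \tag{13}$$

On the third part, compute the mean $B$ of $\hat h(X_k)\Theta_k$. Use $\hat h$ if $B\ge\gamma_0/2$, use $-\hat h$ if $B\le-\gamma_0/2$, and otherwise use the first procedure. Let $\lambda_+$ and $\lambda_-$ be the probabilities of the first two cases, given $\hat h$. The conditional advantage is

$$\rho(\lambda_+-\lambda_-)+(1-\lambda_+-\lambda_-)a_1. \tag{14}$$

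Its first term is nonnegative, because $B$ is a mean of independent signs with expectation $\gamma\rho$.

By (13) and the Markov and Chebyshev inequalities, we can choose $m$ of order $d/\gamma_0^2$, that is, of order $d\sqrt s$, so that

$$P\{|B-\gamma\rho|\ge\gamma_0/4\mid\hat h\}\le0.01$$

for every $\gamma$, and $P\{\rho<0.9\}\le0.01$ for $\gamma\ge\gamma_0/4$.

If $\gamma\le\gamma_0/4$, then $\lambda_++\lambda_-\le0.01$, and (14) is at least $1.98\gamma$.

If $\gamma_0/4<\gamma\le\gamma_0$, then (14) is always nonnegative. When $\rho\ge0.9$ we have $\rho\ge2\gamma$ and $\lambda_-\le0.01$, so (14) is at least $2\gamma(1-2\lambda_-)\ge1.96\gamma$. Thus $a\ge1.9\gamma$.

If $\gamma>\gamma_0$, then with probability at least $0.98$ we use $\hat h$ and have $\rho\ge0.9$. Thus $a\ge0.98\cdot0.9-0.02>3/4\ge3\gamma/2$. ∎

We turn to three examples.

*Histograms.* Let $H$ consist of all labellings of $d$ fixed cells. If the cells have probabilities $w_i$, then $\iint K^2\,d\nu\,d\nu\ge\sum w_i^2\ge1/d$. Hence $s=d$. At most $3.3d$ observations are needed to surpass a sufficiently poor teacher, although a small risk requires the order of $d/\gamma^2$.

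*Walsh functions.* Let $H$ consist of the first $2^{d-1}$ Walsh functions, extended periodically to the line, and their negatives. These correspond to the affine functions of $d-1$ binary digits, so the VC dimension is again $d$. They are orthogonal on $[0,1)$ and constant on $2^{d-1}$ cells, whence $s=2^{d-1}$. A poor teacher now requires the order of $2^d$ observations. Moreover, for $2^{-d/4}\le\gamma\le1/2$, (7) and (13) give

$$\frac{d\ln2}{2\gamma^2}\le n^*(\gamma)\le\frac{Cd}{\gamma^2}.$$

In this range, surpassing the teacher costs as much as reaching a small risk.

*Linear discriminants.* Let $H$ consist of the functions equal to $1$ on an open or closed half-space of $R^p$ and to $-1$ elsewhere. Here $d=p+1$, but a number of observations proportional to $p$ does not suffice.

**Theorem 6**

For linear discriminants,

$$\tfrac14p^{\log_34}\le s\le(p+1)^3,\qquad \log_34=1.26\ldots$$

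*Proof.* For the lower bound we use a known tensor representation of Hadamard matrices. The signs of the inner products of the vertices of a regular tetrahedron centred at $0\in R^3$ form a $4\times4$ matrix with orthogonal rows. The $k$-fold tensor products of the vertices therefore give $4^k$ points in dimension $3^k$ and $4^k$ linear discriminants orthogonal on them. Thus $s\ge4^k$ whenever $3^k\le p$.

For the upper bound we use Forster's$^{(8)}$ theorem, whose consequences Sherstov$^{(16)}$ used to bound $q$. It states that a finite set of at least $r$ vectors in $R^r$, any $r$ of which are independent, can be taken by an invertible linear map and normalization to unit vectors $v$ whose average of $vv^T$ is $I/r$.

In (1) we may assume that $\nu$ has rational weights and that no atom lies on the boundary of a half-space in the support of $Q$. Replace the atoms by clusters of equally weighted points in general position. Apply the theorem to the vectors $(x,1)$, with $r=p+1$. Each $h$ becomes $\operatorname{sgn}(u^Tv)$ for a unit vector $u$, and

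$$\Big\|\int hv\,d\nu\Big\|\ge\int|u^Tv|\,d\nu\ge\int(u^Tv)^2d\nu=\frac1r.$$

Squaring, averaging over $Q$ and using the Cauchy-Schwarz inequality,

$$\frac1{r^2}\le\iint K(x,x')\,v(x)^Tv(x')\,d\nu\,d\nu\le\Big(\frac1r\iint K^2\,d\nu\,d\nu\Big)^{1/2}.$$

Hence $s\le r^3$. ∎

In the last two examples the atoms of the unfavourable distributions can be spread over small cubes. The lower bounds therefore persist when the classes are required to have densities.

## 6. SOME GENERALIZATIONS

Let the teacher's two error probabilities be unequal but known. Then $E\{\Theta\mid\omega\}=\beta+\gamma\omega$, where $\gamma$, assumed positive, is the determinant of the teacher's matrix. The teacher's advantage is $\beta E\omega+\gamma$. Replace each label by $-\operatorname{sgn}\beta$ with probability $|\beta|/(1+|\beta|)$. This produces a symmetric teacher with advantage $\gamma/(1+|\beta|)$. Apply Theorem 3 with $L=2(1+|\beta|)/(1-|\beta|)$, and use the mean decision $\beta+(1-|\beta|)g$. For $\gamma\le\gamma_0$ its advantage is at least $\beta E\omega+2\gamma$. So, for fixed $|\beta|<1$, the sample size stays bounded as the matrix becomes singular.

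Next, take $M$ classes with posterior probabilities $r_i(x)$. Let the teacher be right with unknown probability $\alpha=[1+(M-1)\gamma]/M$ and spread the errors uniformly, as in Section 6 of Greblicki.$^{(9)}$ Fix numbers $v_i\in[-1,1]$ with sum zero, and suppose that $h=\sum v_ir_i$ belongs to $H$. Replace a label $i$ by a random sign with mean $v_i$. The new label has regression $\gamma h$. Apply Theorem 3 with $L=M$, and choose class $i$ with probability $(1+gv_i)/M$. This decision is correct with probability at least $(1+M\gamma)/M>\alpha$. Hence any $n\ge640M^2s$ suffices for all $\gamma\le1/(32Ms^{1/4})$.

For arbitrary matrices with $M\ge3$ no bound independent of the teacher exists. Let the teacher always recognize class 3, and exchange classes 1 and 2 with probability $(1-\gamma)/2$. Let $X$ take two values $x,x'$, the second with probability $1/(4n)$. Draw the class of $x$ uniformly from $\{1,2\}$ and, independently, that of $x'$ uniformly from $\{1,2,3\}$.

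On average, the teacher is right with probability at least $1/2$ at $x$ and at least $2/3$ at $x'$. By the proof of (5), a procedure is right at $x$ with probability at most $\frac12+\frac12\sqrt{\sinh(n\gamma^2)}$. The point $x'$ appears in the sample with probability at most $1/4$, so the procedure is right there with probability at most $1/2$. Surpassing the teacher in all these problems thus requires $\sqrt{\sinh(n\gamma^2)}>1/(12n)$, which implies $n>\gamma^{-2/3}/6$.

## 7. CONCLUSIONS

For two nonoverlapping classes, the VC dimension determines the cost of reaching a small risk, while $s$ determines the cost of surpassing a poor teacher. The first cost diverges as the teacher approaches guessing. The second stays bounded, but can differ exponentially between families of the same VC dimension.

The results concern the mean risk. They cannot hold with high probability over a sample of bounded size, since $h$ and $-h$ become indistinguishable as $\gamma\to0$. The procedures come from a minimax argument and are not claimed to be computationally efficient. For nonoverlapping classes, $\sup_{\gamma\le1/2}n^*(\gamma)$ is of order $s$ whenever $s\ge d^2$. We have not settled whether the term $d\sqrt s$ in Theorem 5 is needed otherwise.

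## SUMMARY

The number of observations needed to recognize better than a nearly random teacher is shown to lie between $\pi s/2-2$ and $3.3s$, where $1/s$ is the least mean square correlation in the family of admissible regressions. The asymptotically best gain over such a teacher is found, and procedures that do not need the teacher's error probability are constructed. Examples and extensions to unequal errors and to many classes are given.
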